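\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\risk}{\mathcal R_N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{Exact minimax angles for the short singular vector in rank-one errors-in-variables matrix regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $d_1\times d_2$ regression coefficient $uv^\top$ cannot be estimated from $N\ll d_2$ observations, but its short factor $u$ may be. We study this problem for Gaussian covariates whose covariance is unknown, with spectrum in $[1/\kappa,1]$. The covariates either carry additive white Gaussian noise of variance $\tau-1$, or have each entry observed with probability $1/\tau$. Assume $\tau\log d_2\ll N\ll d_2$. Put $D=\tau^2d_2$ and $\psi=2\arctan\kappa^{-1/2}$, and let $n$ be the integer nearest to $\pi/(4\psi)$. For every integer $k>\pi/(2\psi)$, we prove that the minimax angle to $u$ converges to
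\[
\arctan\Big\{\cot(n\psi)\Big(\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{k-2n}\Big\}
\quad\text{when}\quad d_1^{1/k}D^{1-1/k}\ll N\ll D^{1-1/(k+1)}.
\]
The formula solves a noncommutative moment problem under a rank constraint. For bounded $\tau$, $\kappa>1$ and $d_1\le d_2^{1-c}$, it follows that $u$ can be estimated consistently if and only if $N\ge d_2^{1-o(1)}$. In particular, the sample size $\sqrt{d_1d_2}\log(d_1d_2)$ implied by the bounds of Li and Wu is not sufficient even for the short factor.
\end{abstract}

\section{Introduction}

Low-rank matrix regression is well understood when the target is the whole coefficient matrix. At fixed rank, a sample size of order $d_1+d_2$ is sufficient and necessary \cite{NW,CP}. When the covariates are noisy or incomplete, the standard remedy is to insert unbiased surrogates for their second moments, following Loh and Wainwright \cite{LW}. Lower bounds for such models have been developed for sparse vectors \cite{LWb,BRT,WWBS}. In particular, Wang et al.\ \cite{WWBS} showed that an unknown covariance changes the dependence on the observation probability from inverse linear to inverse quadratic. Their lower bound for unknown covariance concerns a single coordinate.

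Li and Wu \cite{LiWu} combined these surrogates with nonconvex spectral penalties. Their Theorem 1 and Propositions 1--2 would give consistency at fixed rank as soon as $N\gg\sqrt{d_1d_2}\log(d_1d_2)$. For a very rectangular matrix this is less than the number of parameters, so it cannot be true of the whole matrix. However, $\sqrt{d_1d_2}$ is the scale that governs recovery of the \emph{short} singular subspace in matrix denoising and completion \cite{CZ,CLCPC}; see also \cite{CLV}. One may therefore hope that the conclusion survives for the short factor, which has only $d_1$ coordinates. Results on singular subspaces in matrix regression, such as \cite{Xia}, require $N\gg d_2$ and do not address this.

The difficulty is the unknown covariance $\Sigma$, and the closest earlier work is that of Kong and Valiant \cite{KV}. For clean vector regression in dimension $d$, they estimate the explained variance from the numbers $\gamma^\top\Sigma^j\gamma$, where $\gamma=\E[yX]$, using polynomial approximation. They obtain upper and lower sample sizes of the form $d^{1-1/\log(1/\epsilon)}$ for accuracy $\epsilon$ under a bounded condition number. The role of low-order moments and the exponents $1-1/k$ come from their work. Lu \cite{Lu} treats linear functionals when $N$ is proportional to $d$. These results concern scalar targets and uncorrupted covariates. In the matrix problem, the estimable quantities are products of noncommuting blocks of $\Sigma$, and competing hypotheses must agree on these products while both have rank one.

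This paper makes three contributions. First, we solve that moment problem exactly, for every condition number and every order $k>\pi/(2\psi)$ (Theorem \ref{thm-moment}). Second, we prove lower bounds that track the level of corruption, which may diverge (Theorems \ref{thm-lower} and \ref{thm-first}). They rest on an explicit Gaussian approximation to the mixture likelihood, valid for both additive noise and missing entries. Third, we give an estimator that attains the same angles (Theorem \ref{thm-upper}). To our knowledge, these are the first minimax results for a singular vector in matrix regression with unknown covariance and $N\ll d_2$. Jacobi matrices as worst cases are familiar from Krylov methods \cite{Gr}, and we also use Maurey's sampling argument \cite{Pi}.

Section \ref{sec-setup} describes the model and gives two technical lemmas. Section \ref{sec-main} states the main results and proves their deterministic part. Section \ref{sec-eiv} supplies the probabilistic part, and Section \ref{sec-con} concludes.

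We identify $\R^{d_1\times d_2}$ with $\R^{d_1}\otimes\R^{d_2}$, so that $uv^\top=u\otimes v$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The orthogonal projection onto $\mathcal V$ is $\Pi_{\mathcal V}$. For unit vectors, $\angle(a,b)=\arccos|a^\top b|$. Limits are taken as $d_2\to\infty$, and $a\ll b$ means $a/b\to0$. Constants $c,C$ may depend on the fixed parameters $\kappa,k,\sigma$, but not on $N,d_1,d_2,\tau$. We use the Bernstein, bounded differences and Gaussian concentration inequalities in their standard forms \cite{BLM}.

\section{Problem setup}\label{sec-setup}

\subsection{Observation model}

Fix $\kappa>1$ and $\sigma>0$, and let $2\le d_1\le d_2$. The responses are
\[
y_i=\langle X_i,\Theta^*\rangle+\epsilon_i,\qquad X_i\sim\mathcal N(0,\Sigma_x),\quad \epsilon_i\sim\mathcal N(0,\sigma^2),\quad i=1,\dots,N,
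\]
where all the $X_i$ and $\epsilon_i$ are independent. We observe $(y_i,Z_i)$ under one of two independent corruption mechanisms.
\begin{itemize}
\item[(a)] \emph{Additive noise:} $Z_i=X_i+W_i$, where $W_i$ has independent $\mathcal N(0,\sigma_w^2)$ entries. Put $\tau=1+\sigma_w^2$.
\item[(b)] \emph{Missing data:} each entry of $X_i$ is deleted independently with probability $\rho<1$. Put $\tau=1/(1-\rho)$, and let $m_i\in\{0,1\}^{d_1d_2}$ mark the observed entries.
\end{itemize}
The number $\tau\ge1$ is known and may vary with $d_2$. We write $D=\tau^2d_2$.

\begin{Definition}
An \emph{instance} on $\R^p\otimes\R^L$ is a triple $(\Sigma,u,v)$ consisting of a symmetric matrix with $\kappa^{-1}I\preceq\Sigma\preceq I$ and unit vectors $u\in\R^p$, $v\in\R^L$. Its cross-covariance is $\gamma=\Sigma(u\otimes v)$.
\end{Definition}

The minimax risk is
\[
\risk=\inf_{\hat u}\ \sup_{(\Sigma_x,u,v)}\E\,\angle(\hat u,u).
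\]
Here $\Theta^*=uv^\top$, the supremum is over instances on $\R^{d_1}\otimes\R^{d_2}$, and $\hat u$ may be randomized. The risk is nonincreasing in $N$ and nondecreasing in $\kappa$.

\subsection{Regularity conditions and moments}

We work with fewer observations than columns, and ask that each entry be seen often enough.

\begin{Assumption}\label{as}
$\tau\log d_2\ll N\ll d_2$.
\end{Assumption}

For $a,b\in\R^p$, set $\gamma[a]=(a\otimes I)^\top\gamma\in\R^L$ and $\Sigma[a,b]=(a\otimes I)^\top\Sigma(b\otimes I)\in\R^{L\times L}$.

\begin{Definition}
A \emph{word} of length $j\ge0$ is a vector $\Sigma[b_1,c_1]\cdots\Sigma[b_j,c_j]\gamma[a]$. Its inner product with a vector $\gamma[a']$ is a \emph{moment} of order $j$. Instances with the same $p$ are \emph{$k$-equivalent} if their moments of orders $0,\dots,k-2$ agree for all arguments.
\end{Definition}

Since $\Sigma[b,c]^\top=\Sigma[c,b]$, the inner product of words of lengths $i$ and $j$ is a moment of order $i+j$.

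The answer is expressed through
\[
\psi=2\arctan\frac1{\sqrt\kappa},\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=\tan\Big(\frac\pi4-\frac\psi2\Big),\qquad n=\Big\lfloor\frac{\pi}{4\psi}+\frac12\Big\rfloor .
\]
For an integer $k>\pi/(2\psi)$ define
\begin{equation}\label{eq-h}
h_k=\cot(n\psi)\,r^{k-2n},\qquad \phi_k=\arctan h_k .
\end{equation}
For $2\le k\le\pi/(2\psi)$ put $\phi_k=\pi/4$. We have $0<\psi<\pi/2$ and $(2n-1)\psi\le\pi/2<(2n+1)\psi$. Hence $n\ge1$, $n\psi<\pi/2$ and $r\cot(n\psi)<1$. In \eqref{eq-h} it follows that $k\ge2n$ and $h_k<1$. The weights $\mu_j=\cos((2j-1)\psi)$ satisfy $\mu_1\ge\dots\ge\mu_n\ge0$ and $\mu_1>0$.

We end the section with two lemmas. The sequences in the first give both the extremal example and the proof that it is extremal.

\begin{Lemma}\label{lem-seq}
Let $k>\pi/(2\psi)$, $h=h_k$ and $f_0=g_0=0$. There are positive numbers $f_j,g_j,x_j$, $1\le j\le k$, with the following properties.
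\begin{itemize}
\item[\rm(i)] $f_j-f_{j-1}=g_j+g_{j-1}$ for $1\le j\le k$.
\item[\rm(ii)] $x_j^2(\kappa g_j-f_j)=x_{j+1}^2(\kappa g_{j+1}+f_{j+1})$ for $j<k$, and $\kappa g_k=f_k$.
\item[\rm(iii)] $\kappa g_j^2-f_j^2$ equals $h^2\mu_j$ if $j\le n$, equals $-\mu_{k+1-j}$ if $j>k-n$, and is zero otherwise.
\item[\rm(iv)] $h\le x_{k+1-j}/x_j\le1$ for $j\le k/2$.
\end{itemize}
\end{Lemma}

\begin{proof}
Write $c=\cos(\psi/2)$, $s=\sin(\psi/2)$, $t=\sqrt\kappa=c/s$ and $\beta_j=(j-\frac12)\psi$. For $j\le n$ set
\begin{align*}
(f_j,tg_j)&=h(\sin\beta_j,\cos\beta_j),& x_j&=1,\\
(f_{k+1-j},tg_{k+1-j})&=(\cos\beta_j,\sin\beta_j),& x_{k+1-j}&=h.
\end{align*}
For $n<j\le k-n$ set
\[
f_j=tg_j,\qquad g_j=\frac{h\sin(n\psi)}{c(t-1)}\,r^{n+1-j},\qquad x_j^2=\cot(n\psi)\,r^{2(j-n)-1}.
\]
Then (iii) is immediate. The addition formulas give the following table, where $i=k+1-j$.
{\small\[
\begin{array}{c|cccc}
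 & c(f_j-g_j)&c(f_j+g_j)&sx_j^2(\kappa g_j+f_j)&sx_j^2(\kappa g_j-f_j)\\ \hline
j\le n& h\sin(j-1)\psi&h\sin j\psi&h\cos(j-1)\psi&h\cos j\psi\\
n<j\le k-n& hr^{n+1-j}\sin n\psi&hr^{n-j}\sin n\psi&hr^{j-n-1}\cos n\psi&hr^{j-n}\cos n\psi\\
j>k-n&\cos i\psi&\cos(i-1)\psi&h^2\sin i\psi&h^2\sin(i-1)\psi
\end{array}
\]}
Properties (i) and (ii) can be read off, using \eqref{eq-h} at the passage from $k-n$ to $k-n+1$. The ratio in (iv) is $h$ for $j\le n$. For $n<j\le k/2$ it is $r^{k+1-2j}\in[r^{k-2n-1},1]$, and $r^{k-2n-1}>h$ because $r\cot(n\psi)<1$.
\end{proof}

\begin{Lemma}[{\cite[Theorem 2.1]{CHZ}}]\label{lem-chz}
Let $Z$ be a $p_1\times p_2$ matrix with independent $\mathcal N(0,\sigma_{ij}^2)$ entries. Put $\sigma_C^2=\max_j\sum_i\sigma_{ij}^2$, $\sigma_R^2=\max_i\sum_j\sigma_{ij}^2$, $\sigma_*=\max_{i,j}\sigma_{ij}$ and $p=\min\{p_1,p_2\}$. Then
\[
\E\|ZZ^\top-\E ZZ^\top\|\le C\big(\sigma_C\sigma_R+\sigma_C^2+\sigma_R\sigma_*\sqrt{\log p}+\sigma_*^2\log p\big).
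\]
\end{Lemma}

\section{Main results}\label{sec-main}

\subsection{Minimax bounds}

The following statements hold under either corruption mechanism. The integer $k$ is fixed.

\begin{Theorem}\label{thm-lower}
Under Assumption \ref{as}, if $k\ge2$ and $N\ll D^{1-1/(k+1)}$, then $\liminf\risk\ge\phi_k$.
\end{Theorem}

\begin{Theorem}\label{thm-upper}
Under Assumption \ref{as}, if $k>\pi/(2\psi)$ and $N\gg d_1^{1/k}D^{1-1/k}$, then $\limsup\risk\le\phi_k$.
\end{Theorem}

For $k=2$, the range of the lower bound can be extended by the factor $d_1^{1/3}$.

\begin{Theorem}\label{thm-first}
Under Assumption \ref{as}, if $d_1\to\infty$ and $N\ll(d_1D^2)^{1/3}$, then
\[
\liminf\risk\ge\frac\pi2-\psi=\arcsin\frac{\kappa-1}{\kappa+1}.
\]
\end{Theorem}

\begin{Corollary}\label{cor}
Suppose that Assumption \ref{as} holds in {\rm(i)--(iii)}.
\begin{itemize}
\item[\rm(i)] If $k>\pi/(2\psi)$ and $d_1^{1/k}D^{1-1/k}\ll N\ll D^{1-1/(k+1)}$, then $\risk\to\phi_k$.
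\item[\rm(ii)] If $\kappa<3+2\sqrt2$ and $(d_1D)^{1/2}\ll N\ll(d_1D^2)^{1/3}$, then $\risk\to\arcsin\frac{\kappa-1}{\kappa+1}$.
\item[\rm(iii)] Let $d_1=2$, $\kappa\ge3+2\sqrt2$ and $k_*=\lfloor\pi/(2\psi)\rfloor+1$. If $N\ll D^{1-1/k_*}$, then $\risk\to\pi/4$, the risk of a random guess. If $N\gg D^{1-1/k_*}$, then $\limsup\risk<\pi/4$.
\item[\rm(iv)] Let $\tau$ be bounded and $d_1\le d_2^{1-c}$ for a fixed $c>0$. Then $\risk\to0$ if and only if $\liminf\log N/\log d_2\ge1$.
\end{itemize}
\end{Corollary}

\begin{proof}
Part (i) combines Theorems \ref{thm-lower} and \ref{thm-upper}. In (ii) we have $\psi>\pi/4$, so $n=1$ and $\phi_2=\pi/2-\psi$. Theorem \ref{thm-upper} gives the upper bound. For the lower bound, use Theorem \ref{thm-lower} along subsequences with bounded $d_1$ and Theorem \ref{thm-first} along those with $d_1\to\infty$. In (iii) we have $k_*\ge3$. Apply Theorem \ref{thm-lower} with $k_*-1$ and Theorem \ref{thm-upper} with $k_*$.

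For (iv), suppose first that $N\le d_2^{1-\epsilon}$ along a subsequence. Theorem \ref{thm-lower} with large $k$, applied at sample size $\lceil d_2^{1-\epsilon}\rceil$, keeps the risk away from zero. Otherwise, for each $k$, eventually $N\ge d_2^{1-c/(2k)}$. Apply Theorem \ref{thm-upper} at that sample size and note that $\phi_k\to0$.
\end{proof}

\begin{Remark}
(i) Let $d_1$ and $\tau$ be bounded, $\kappa=4$ and $N=d_2^\alpha$. The limiting angles are about $36.9^\circ$, $14.0^\circ$ and $4.8^\circ$ for $\alpha$ in $(\frac12,\frac23)$, $(\frac23,\frac34)$ and $(\frac34,\frac45)$. Within each interval, additional data do not reduce the limit.

(ii) Corruption moves the steps and leaves their heights unchanged. For bounded $d_1$, and within Assumption \ref{as}, the $k$-th step begins at $\tau^{2-2/k}d_2^{1-1/k}$. The power of $\tau$ thus rises from $1$ towards $2$, the two powers found in \cite{WWBS} for known and unknown covariance.

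(iii) The ratio $r$ is the usual rate of polynomial approximation to $1/x$ on $[1/\kappa,1]$. The heights themselves are not the Chebyshev approximation errors: they depend on the rank constraint at $n$ successive word lengths. As $\kappa\to\infty$, we have $h_k/r^k\to e^{\pi/2}$ and $k_*\sim\pi\sqrt\kappa/4$.

(iv) Let $\tau$ be bounded, $d_1\le d_2^{1-c}$ and $N=\sqrt{d_1d_2}\log^2(d_1d_2)$. Theorem 1 and Propositions 1--2 of \cite{LiWu}, with $q=0$, $\omega=1$ and the nuclear norm penalty, would give $\risk\to0$. Corollary \ref{cor}(iv) excludes this, so those bounds cannot hold as stated. The proof of their Proposition 1 uses $\|\mathrm{vec}\,\Delta\|_1^2\le\sqrt{d_1d_2}\|\Delta\|_F^2$, where the correct factor is $d_1d_2$. It also equates an operator norm with a largest entry. If $\Sigma_x=I$, the short factor \emph{is} consistently estimable at this sample size, as one sees by letting $\kappa\downarrow1$ in Theorem \ref{thm-upper}. For $1<\kappa<3+2\sqrt2$, Corollary \ref{cor}(ii) gives the exact error that remains.
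\end{Remark}

\subsection{The moment problem}

The angles $\phi_k$ come from the following deterministic result.

\begin{Theorem}\label{thm-moment}
Let $k>\pi/(2\psi)$.
\begin{itemize}
\item[\rm(i)] If $(\Sigma_i,u_i,v_i)$, $i=1,\dots,\ell$, are $k$-equivalent, then $\big\|\ell^{-1}\sum_iu_iu_i^\top\big\|\ge\cos^2\phi_k$.
\item[\rm(ii)] There are two $k$-equivalent instances $(\Sigma_\pm,u_\pm,v_\pm)$ on $\R^2\otimes\R^k$ such that $\angle(u_+,u_-)=2\phi_k$. They have the same $\gamma$ and the same value of $\langle\gamma,u_\pm\otimes v_\pm\rangle$.
\end{itemize}
\end{Theorem}

We prepare the proof with two lemmas on tridiagonal systems. Throughout, $h=h_k$.

\begin{Lemma}\label{lem-path}
Let $\kappa^{-1}I\preceq\Sigma\preceq I$ be block tridiagonal with respect to an orthogonal decomposition $\mathcal H_1\oplus\dots\oplus\mathcal H_k$. If $\theta=\sum_j\theta_j$ with $\theta_j\in\mathcal H_j$, and $\Sigma\theta\in\mathcal H_1$, then
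\[
\sum_{j=1}^n\mu_j\big(h^2\|\theta_j\|^2-\|\theta_{k+1-j}\|^2\big)\ge0 .
\]
\end{Lemma}

\begin{proof}
Let $T_j=\theta_j+\dots+\theta_k$. For $i<j$, both $\Sigma\theta$ and $\Sigma(\theta-T_i)$ lie in $\mathcal H_1\oplus\dots\oplus\mathcal H_i$. Hence $\langle T_j,\Sigma T_i\rangle=0$. Put
\[
F=\sum_jf_j\theta_j=\sum_j(f_j-f_{j-1})T_j,\qquad G=\sum_j(-1)^jg_j\theta_j=\sum_j(-1)^j(g_j+g_{j-1})T_j .
\]
Lemma \ref{lem-seq}(i) gives $\langle F,\Sigma F\rangle=\langle G,\Sigma G\rangle$, so $\|F\|^2\le\kappa\|G\|^2$. By Lemma \ref{lem-seq}(iii), this is the assertion.
\end{proof}

\begin{Lemma}\label{lem-jacobi}
For the vector $x$ of Lemma \ref{lem-seq}, there is a symmetric tridiagonal matrix $J$ with $\kappa^{-1}I\preceq J\preceq I$ and $Jx\in\R e_1$.
\end{Lemma}

\begin{proof}
Put $q_{j-1}=\frac12x_j^2(\kappa g_j+f_j)>0$ for $1\le j\le k$, and $q_k=0$. By Lemma \ref{lem-seq}(ii), $q_{j-1}-q_j=x_j^2f_j$ and $q_{j-1}+q_j=\kappa x_j^2g_j$. Define a symmetric matrix $\mathcal L$ by
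\[
z^\top\mathcal Lz=\sum_{j=1}^k\frac{q_{j-1}}{f_j-f_{j-1}}(z_j-z_{j-1})^2,\qquad z_0=0,
\]
and set $J=\kappa^{-1}\diag(x)^{-1}\mathcal L\diag(x)^{-1}$. Since $\mathcal L\mathbf 1\in\R e_1$, we have $Jx\in\R e_1$. By Lemma \ref{lem-seq}(i), the vectors $(x_jf_j)_j$ and $((-1)^jx_jg_j)_j$ are eigenvectors of $J$, with eigenvalues $\kappa^{-1}$ and $1$. The entries of $J$ adjacent to the diagonal are negative. By the Perron--Frobenius theorem, a positive eigenvector belongs to the smallest eigenvalue and an alternating one to the largest.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-moment}]
(i) Form the direct sums $\Sigma=\bigoplus_i\Sigma_i$ and $\theta=(u_i\otimes v_i)_i$ on $\R^p\otimes\bigoplus_i\R^{L_i}$. For a word $w$ of length $|w|$, let $w^{(i)}$ be its value in the $i$-th instance. Define
\begin{align*}
\mathcal F_j&=\R^p\otimes\spn\{(w^{(i)})_i:\ |w|<j\},\\
\mathcal G_j&=\R^p\otimes\spn\{(c_iw^{(i)})_i:\ |w|<j,\ \textstyle\sum_ic_i=0\}.
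\end{align*}
Then $\Sigma\theta\in\mathcal F_1$ and $\Sigma\mathcal F_j\subseteq\mathcal F_{j+1}$. By $k$-equivalence, $\mathcal G_j\perp\mathcal F_{k-j}$.

Apply Lemma \ref{lem-path} with $\mathcal H_j=\mathcal F_j\ominus\mathcal F_{j-1}$ for $j<k$ and $\mathcal H_k=\mathcal F_{k-1}^\perp$. Since the $\mu_j$ are nonincreasing, summation by parts gives some $j\le n$ with
\begin{equation}\label{eq-level}
\|\Pi_{\mathcal G_j}\theta\|\le\|\Pi_{\mathcal F_{k-j}^\perp}\theta\|\le h\|\Pi_{\mathcal F_j}\theta\|.
\end{equation}

As $2j\le k$, the words of length less than $j$ have the same Gram matrix in every instance. Their spans can therefore be identified isometrically with one space $\mathcal V$. Within $(\R^p\otimes\mathcal V)^\ell$, the space $\mathcal F_j$ consists of the constant tuples and $\mathcal G_j$ of the tuples with sum zero. Let $v_i'$ be the projection of $v_i$ onto the $i$-th copy of $\mathcal V$. By \eqref{eq-level},
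\[
\frac{\sum_i\|v_i'\|^2}{1+h^2}\le\|\Pi_{\mathcal F_j}\theta\|^2=\frac1\ell\Big\|\sum_iu_i\otimes v_i'\Big\|^2\le\Big\|\frac1\ell\sum_iu_iu_i^\top\Big\|\sum_i\|v_i'\|^2 .
\]
The last sum is positive, because $\langle\theta,\Sigma\theta\rangle>0$ and $\Sigma\theta\in\mathcal F_j$. This proves (i).

(ii) The idea is to fold the path $1,\dots,k$ in the middle. Take $J,x$ from Lemma \ref{lem-jacobi}, with $x$ rescaled to unit length, and let $u_\pm=(\cos\phi_k,\pm\sin\phi_k)^\top$. Decompose $\R^k=E_1\oplus\dots\oplus E_m$ orthogonally, where $m=\lceil k/2\rceil$ and $\dim E_j=2$ for $j\le k/2$.

For $j\le k/2$ write $j'=k+1-j$. Choose $v_j^\pm\in E_j$ with
\[
\|v_j^\pm\|^2=x_j^2+x_{j'}^2,\qquad \langle v_j^+,v_j^-\rangle\cos2\phi_k=x_j^2-x_{j'}^2 .
\]
This is possible by Lemma \ref{lem-seq}(iv), since $\cos2\phi_k=(1-h^2)/(1+h^2)$. With $\theta_j^\pm=u_\pm\otimes v_j^\pm$, put
\[
e_j^\pm=\frac{\theta_j^++\theta_j^-}{2x_j},\qquad e_{j'}^\pm=\pm\frac{\theta_j^+-\theta_j^-}{2x_{j'}} .
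\]
If $k$ is odd, also take $v_m^+=v_m^-\in E_m$ of length $x_m$, and put $e_m^\pm=u_\pm\otimes v_m^\pm/x_m$. For each sign, $e_1^\pm,\dots,e_k^\pm$ are orthonormal, and
\[
\sum_{j=1}^kx_je_j^\pm=u_\pm\otimes v_\pm,\qquad v_\pm=\sum_{j=1}^mv_j^\pm .
\]
Define $\Sigma_\pm=I+\sum_{i,j}(J-I)_{ij}e_i^\pm(e_j^\pm)^\top$. These are instances. Both have $\gamma=(Jx)_1e_1^+\in\R^2\otimes E_1$ and $\langle\gamma,u_\pm\otimes v_\pm\rangle=x^\top Jx$.

Each matrix $\Sigma_\pm[b,c]$ is block tridiagonal with respect to the $E_j$. The two signs differ only in the terms that link the two halves of the path or involve its midpoint. Thus their $(i,j)$ blocks agree unless $i+j\ge k$. A moment is a sum over walks that start and end at $E_1$. A walk that uses such a block has at least $(i-1)+1+(j-1)\ge k-1$ steps. Hence the instances are $k$-equivalent.
\end{proof}

\section{Errors-in-variables matrix regression}\label{sec-eiv}

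We now show which moments the corrupted data reveal. Write $d=d_2$. Assumption \ref{as} is in force.

\subsection{Lower bounds}

Fix an instance $(\Sigma,u,v)$ on $\R^2\otimes\R^L$, independent of $d$. Let $U\in\R^{d_1\times2}$ have unit columns $U_1,U_2$ with disjoint supports. Let $V\in\R^{d\times L}$ have independent $\mathcal N(0,1/d)$ entries and rows $V_j^\top$, and put $V_0=V(V^\top V)^{-1/2}$. Our prior is
\begin{equation}\label{eq-prior}
\Sigma_x=I+(U\otimes V_0)(\Sigma-I)(U\otimes V_0)^\top,\qquad \Theta^*=(Uu)(V_0v)^\top .
\end{equation}
It is supported on instances. We divide the responses by their standard deviation $s_y=(\sigma^2+\langle\gamma,u\otimes v\rangle)^{1/2}$, and put
\[
\bar\gamma=\frac{\gamma}{s_y\sqrt\tau},\qquad S=\frac{\Sigma-I}{\tau},\qquad T=\begin{pmatrix}0&\bar\gamma^\top\\ \bar\gamma&S\end{pmatrix}.
\]
Then $S\preceq0$, $\|S\|\le(1-\kappa^{-1})/\tau$ and $\|T\|\le C\tau^{-1/2}$. Also $I+T\succeq cI$. Indeed, for $\tau=1$ this is a nonsingular covariance matrix, and passing to general $\tau$ multiplies $T$ on both sides by a contraction.

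The two mechanisms can be treated together. For additive noise, let $G_i=Z_i/\sqrt\tau$ and $\Delta_i=I$. For missing data, obtain $G_i$ by filling the missing entries with independent standard normals, and let $\Delta_i=\sqrt\tau\diag(m_i)$. The original data are a function of $(\Delta_i,G_i,y_i)_{i\le N}$. Given $V$ and $\Delta_i$, the vector $(y_i,G_i)$ is centered Gaussian with covariance
\begin{equation}\label{eq-true}
I+(1\oplus A_i^0)\,T\,(1\oplus A_i^0)^\top,\qquad A_i^0=\Delta_i(U\otimes V_0).
\end{equation}

The weights $\omega_{iaj}=\|\Delta_i(U_a\otimes e_j)\|^2$, for $a=1,2$ and $j\le d$, are independent, lie in $[0,\tau]$ and have mean $1$. Let $\mathbf Z\in\R^{2N\times d}$ have entries $\mathbf Z_{(i,a),j}=(U_a\otimes e_j)^\top\Delta_iG_i$. Let $\Q$ be the law under which the $\Delta_i$ keep their distribution and the $G_i$ are independent standard Gaussian vectors. Under $\Q$, given the $\Delta_i$, the entries of $\mathbf Z$ are independent $\mathcal N(0,\omega_{iaj})$. Define
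\[
\eta=\max\big\{\sqrt{N/d},\ \|(\mathbf Z\mathbf Z^\top/d)^{-1}-I\|\big\},\qquad \Lambda=I_L+\frac Nd\big(S[e_1,e_1]+S[e_2,e_2]\big),
\]
\[
\mathbf F=(\mathbf Z\mathbf Z^\top/d)^{-1}\otimes\Lambda-I,\qquad \mathbf S=I_N\otimes S,\qquad \mathbf g=I_N\otimes\bar\gamma,
\]
and
\begin{equation}\label{eq-xi}
\Xi(\bar\gamma,S)=I_N-\mathbf g^\top\mathbf F\big(I+(I+\mathbf S)\mathbf F\big)^{-1}\mathbf g .
\end{equation}
When $\eta$ is undefined or exceeds a small constant $\eta_0\le1/8$, we set $\Xi=I_N$ instead.

\begin{Proposition}\label{prop-mix}
The following hold uniformly in $U$.
\begin{itemize}
\item[\rm(i)] Under $\Q$, $\eta=O_P(\sqrt{N/d})$.
\item[\rm(ii)] The law of the data under the prior \eqref{eq-prior} is within $o(1)$ in total variation of the following law: $(\Delta_i,G_i)_{i\le N}\sim\Q$ and, conditionally, $y\sim\mathcal N(0,\Xi(\bar\gamma,S))$.
\item[\rm(iii)] Suppose that $\|\bar\gamma'\|\le C\tau^{-1/2}$, that $S'$ is symmetric with $\|S'\|\le1/\tau$, and that $(\bar\gamma',S')$ and $(\bar\gamma,S)$ have the same moments of orders at most $k-2$. Then, under $\Q$,
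\[
\mathrm{KL}\big(\mathcal N(0,\Xi(\bar\gamma,S))\,\|\,\mathcal N(0,\Xi(\bar\gamma',S'))\big)=O_P(N^{k+1}/D^k).
\]
\end{itemize}
\end{Proposition}

\begin{proof}
(i) By Bernstein's inequality and Assumption \ref{as}, with probability tending to one every column sum of the weights is at most $4N$ and every row sum is $d+O(\sqrt{\tau d\log d})$. Lemma \ref{lem-chz} with $\sigma_*^2\le\tau$ then gives $\|\mathbf Z\mathbf Z^\top-dI\|=O_P(\sqrt{Nd})$.

(ii) We first record a tail bound. Let $Y(V)=\|V^\top V-I\|_F^2+\sum_j\|V_j\|^4$. Then $\mathbb P(Y>z)\le Ce^{-cdz}$ for $0\le z\le1$. For the first summand this is Bernstein's inequality. The fourth root of the second is $1$-Lipschitz in $V$ and has mean $O(d^{-1/4})$, so Gaussian concentration applies. Integrating, for every fixed $C'$ we get
\begin{equation}\label{eq-Y}
\E\exp\big(C'N\min\{Y,1\}\big)=1+O(N/d).
\end{equation}

\emph{Step 1: a likelihood that is quadratic in $V$.} Put $A_i=\Delta_i(U\otimes V)$ and
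\[
Q=I_2\otimes V^\top V,\qquad Q_i=A_i^\top A_i=\bigoplus_{a=1}^2\sum_j\omega_{iaj}V_jV_j^\top .
\]
Let $K=(I+S)^{-1}-I$, $\beta=(I+S)^{-1}\bar\gamma$ and $s^2=1-\bar\gamma^\top\beta$. Then $K\succeq0$, $\|K\|\le C/\tau$ and $s^2\ge c$. Consider the auxiliary model
\[
G_i\sim\mathcal N\big(0,(I+A_iKA_i^\top)^{-1}\big),\qquad y_i\mid G_i\sim\mathcal N(\beta^\top\xi_i,s^2),\qquad \xi_i=A_i^\top G_i .
\]
Its joint precision matrix is $I+(1\oplus A_i)\{(I+T)^{-1}-I\}(1\oplus A_i)^\top$.

Let $\varepsilon_i=\|Q_i-I\|+\|Q-I\|$. We have $\E\varepsilon_i^2\le C\tau/d$. Bernstein's inequality gives $\mathbb P(\varepsilon_i>c)\le Ce^{-c'd/\tau}$, so with probability tending to one all the $\varepsilon_i$ are below a small constant. On that event, write $A_i=O_iQ_i^{1/2}$ with $O_i$ an isometry, so that $A_i^0=O_iQ_i^{1/2}Q^{-1/2}$.

Under both \eqref{eq-true} and the auxiliary model, the part of $G_i$ orthogonal to the range of $O_i$ is an independent standard Gaussian. Under both, the covariance of $(y_i,O_i^\top G_i)$ is within $C\tau^{-1/2}\varepsilon_i$ of $I+T$. The divergence for one observation is therefore at most $C\varepsilon_i^2/\tau$. The sum of these bounds has mean $O(N/d)$. By Pinsker's inequality, we may replace the true model by the auxiliary one.

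\emph{Step 2: linearizing the normalizer.} Let $\Phi(P)=\log\det(I+K^{1/2}PK^{1/2})$ for $P\succeq0$, and let $\varphi_s$ be the $\mathcal N(0,s^2)$ density. Relative to the law of $V$, to $\Q$ and to Lebesgue measure in $y$, the auxiliary density is
\begin{equation}\label{eq-aux}
\prod_i\exp\big\{\tfrac12\Phi(Q_i)-\tfrac12\xi_i^\top K\xi_i\big\}\,\varphi_s(y_i-\beta^\top\xi_i).
\end{equation}
The function $\Phi$ is nonnegative and concave, and $\nabla\Phi(I)=-S$. Its gradient and Hessian have operator norms at most $\|K\|$ and $\|K\|^2$. We multiply \eqref{eq-aux} by $e^{\Omega/2}$, where
\[
\Omega=\sum_i\big\{\Phi(I)-\tr S(Q-I)-\Phi(Q_i)\big\}.
\]
Since $\Omega$ depends only on $V$ and the weights, the $L^1$ change is $\E|e^{\Omega/2}-1|$. We show that this tends to zero.

Concavity and $\E Q=\E Q_i=I$ give $\E\Omega\ge0$, and hence $\E e^{\Omega/2}\ge1$. It therefore suffices to prove $\E e^\Omega\le1+o(1)$. Since $\E[Q_i\mid V]=Q$, Taylor's formula gives
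\[
\E[\Omega\mid V]\le CN\tau^{-2}\,\E\big[\|Q_1-I\|_F^2\mid V\big]\le CNY .
\]
Changing one weight $\omega_{iaj}$ changes $\Omega$ by at most $C\|V_j\|^2$. The bounded differences inequality now yields $\E[e^\Omega\mid V]\le e^{CNY}$. By \eqref{eq-Y}, the event $Y\le1$ contributes at most $1+o(1)$. On its complement use $\Omega\le CN(1+\|V\|_F^2)$. By Cauchy--Schwarz, that contribution is at most $Ce^{-cd+CN}\to0$.

\emph{Step 3: integrating out $V$.} The modified density is a constant times
\[
\exp\{-\tfrac N2\tr SQ\}\prod_ie^{-\xi_i^\top K\xi_i/2}\,\varphi_s(y_i-\beta^\top\xi_i).
\]
The first factor changes the law of the rows of $V$ to $\mathcal N(0,(d\Lambda)^{-1})$. The vector $(\xi_i)_i$ lists the entries of $\mathbf ZV$, so it becomes centered Gaussian with precision $I+\mathbf F$. The factors $e^{-\xi_i^\top K\xi_i/2}$ change this precision to $\mathbf F+(I+\mathbf S)^{-1}$. The integral over $V$ is therefore a function of $(\Delta_i,G_i)_i$ times a centered Gaussian density in $y$. The covariance of that density is
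\[
s^2I_N+(I_N\otimes\beta)^\top\big(\mathbf F+(I+\mathbf S)^{-1}\big)^{-1}(I_N\otimes\beta).
\]
By the resolvent identity, this equals \eqref{eq-xi} when $\eta\le\eta_0$.

\emph{Step 4: the covariate marginal.} In view of (i), it remains to show that the true marginal law of $(\Delta_i,G_i)_i$ is close to $\Q$. Let $V'$ be an independent copy of $V$. Put $R=A_1^0S(A_1^0)^\top$, and define $R'$ from $V'$ with the same $\Delta_1$. The $\chi^2$ divergence satisfies
\[
1+\chi^2=\E_{V,V'}\big[\E_{\Delta_1}\det(I-RR')^{-1/2}\big]^N .
\]
Both $R$ and $R'$ have bounded rank and spectrum in $[-(1-\kappa^{-1}),0]$. Hence $\det(I-RR')^{-1/2}\le1+C\tr RR'$. Writing $V_{0j}^\top$ for the rows of $V_0$,
\[
\E_{\Delta_1}\tr RR'\le C\Big(\|V_0^\top V_0'\|_F^2+\sum_j\|V_{0j}\|^2\|V_{0j}'\|^2\Big)\le C\min\{Y([V,V']),1\}.
\]
For the last inequality, compare $V_0,V_0'$ with $V,V'$ when $Y([V,V'])\le1/4$, and use boundedness otherwise. Now \eqref{eq-Y}, applied with $2L$ columns, gives $\chi^2\to0$. This proves (ii).

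(iii) Work on the event $\eta\le\eta_0$. Replace $S$ by $zS$ everywhere in \eqref{eq-xi}, including in $\Lambda$, where $z$ is complex and $|z|\le\tau/(8\eta)$. Then $\|\mathbf F\|\le2\eta$ and $\|(I+z\mathbf S)\mathbf F\|\le1/2$. So $\Xi(\bar\gamma,zS)$ is analytic on this disc and stays within $C\eta/\tau$ of $I_N$.

Expand the inverse as a Neumann series. The matrix $(\mathbf Z\mathbf Z^\top/d)^{-1}$ does not act on $\R^L$, and each power of $z$ comes with exactly one block $S[e_a,e_b]$. Hence the coefficient of $z^j$ is a linear combination of moments of order $j$, with matrix coefficients that depend only on $\mathbf Z$. The difference $\Xi(\bar\gamma,zS)-\Xi(\bar\gamma',zS')$ therefore vanishes to order $k-1$ at the origin. By the Schwarz lemma, its norm at $z=1$ is at most $C(\eta/\tau)^k$. Both matrices are close to $I_N$, so the divergence is at most $CN(\eta/\tau)^{2k}$. Apply (i).
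\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
First let $k>\pi/(2\psi)$. Use the two instances of Theorem \ref{thm-moment}(ii), with $U=[e_1,e_2]$. They have the same $s_y$, and their pairs $(\bar\gamma,S)$ have the same moments of orders at most $k-2$. By Proposition \ref{prop-mix}, the two mixtures are at total variation distance $o(1)$. For every estimator,
\[
\angle(\hat u,Uu_+)+\angle(\hat u,Uu_-)\ge2\phi_k .
\]
Thus the average of the two Bayes risks is at least $\phi_k-o(1)$.

If $2\le k\le\pi/(2\psi)$, apply this result to a smaller condition number whose angle $\psi'$ decreases to $\pi/(2k)$. The corresponding $n$ is $\lfloor k/2\rfloor$. The quantity in \eqref{eq-h} tends to $1$ for either parity of $k$, which gives the bound $\pi/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-first}]
Take $L=1$ and $u=(\sin\psi,\cos\psi)^\top$. Let $R$ be the reflection of $\R^2$ that exchanges $u$ and $-e_2$, and put $\Sigma=\frac{\kappa+1}{2\kappa}(I+R\cos\psi)$. Since $\cos\psi=(\kappa-1)/(\kappa+1)$, the eigenvalues of $\Sigma$ are $1$ and $\kappa^{-1}$. Moreover $\gamma\in\R e_1$. Use $U=[e_1,w]$, with $w$ uniform on the unit sphere of $e_1^\perp$.

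Compare $\Xi(\bar\gamma,S)$ with
\[
\Xi_0=I_N+\mathbf g^\top(\mathbf Z\mathbf Z^\top/d-I)\mathbf g .
\]
This matrix is positive definite because $\|\bar\gamma\|<1$, and it equals $\Xi(\bar\gamma,0)$ when $\eta\le\eta_0$. It uses only the rows of $\mathbf Z$ with $a=1$, so it does not depend on $w$. Let $P_0$ be the joint law of $w$ and the data obtained from $\Q$ and $\Xi_0$. Under $P_0$ the data are independent of $w$. Hence, for any estimator and any fixed $\epsilon>0$,
\[
P_0(|\hat u^\top w|>\epsilon)\le2e^{-c\epsilon^2d_1}.
\]

By Proposition \ref{prop-mix}(iii) with $k=2$, the conditional divergence is $O_P(N^3/D^2)=o_P(d_1)$. Replace $\Xi(\bar\gamma,S)$ by $\Xi_0$ on the exceptional event. By Proposition \ref{prop-mix}(ii), we obtain a law $P_1$ within $o(1)$ of the true joint law, with $\mathrm{KL}(P_1\|P_0)=o(d_1)$. For any event $E$,
\[
P_1(E)\le\frac{\mathrm{KL}(P_1\|P_0)+\log2}{\log(1/P_0(E))}.
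\]
Thus $\hat u^\top w\to0$ in probability, and $|\hat u^\top Uu|\le\sin\psi+o_P(1)$.
\end{proof}

\subsection{Upper bound}

Split the sample into $k$ blocks of size $N'=\lfloor N/k\rfloor$. Let $\tilde Z_i=Z_i$ for additive noise. For missing data, let $\tilde Z_i$ be $\tau$ times the zero-filled observation. On each block form the unbiased surrogates of \cite{LW},
\[
\hat\gamma=\frac1{N'}\sum_iy_i\tilde Z_i,\qquad \hat\Sigma=\frac1{N'}\sum_i\tilde Z_i\tilde Z_i^\top-\hat B .
\]
Here $\hat B=\sigma_w^2I$ for additive noise, and $\hat B=\rho\diag(\sum_i\tilde Z_i\tilde Z_i^\top/N')$ for missing data. Estimate a moment of order $j\le k-2$ by substituting surrogates from $j+2$ different blocks for its factors.

\begin{Proposition}\label{prop-est}
If $N\gg d_1^{1/k}D^{1-1/k}$, there is a sequence $\varepsilon_N\to0$ with the following property. With probability tending to one, uniformly over instances, every moment of order at most $k-2$ with unit arguments is estimated to within $\varepsilon_N$.
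\end{Proposition}

\begin{proof}
Choose $\nu$ with $d_1\ll\nu\ll N^k/D^{k-1}$. Since $N\le d$, eventually $\tau\nu\le N'$.

Fix unit vectors $\mathbf a,\mathbf b\in\R^{d_1d_2}$. Given $m_i$, the variable $\mathbf a^\top\tilde Z_i$ is centered Gaussian with variance at most $s(\mathbf a)^2=\tau^2\sum_l\mathbf a_l^2m_{il}$. For additive noise take $s(\mathbf a)^2=\tau$. In both cases $s(\mathbf a)\le\tau$ and $\E s(\mathbf a)^2=\tau$. For integers $q\ge2$, the summands of $\mathbf a^\top\hat\gamma$ therefore have $q$-th absolute moment at most $q!\,C^q\tau^{q-1}$. For $\mathbf a^\top\hat\Sigma\mathbf b$ the bound is $q!\,C^q\tau^{2q-1}$; the diagonal correction is covered because $\tau^2\sum_l|\mathbf a_l\mathbf b_l|m_{il}\le s(\mathbf a)s(\mathbf b)$. By Bernstein's inequality, with probability at least $1-Ce^{-\nu}$,
\begin{equation}\label{eq-bern}
\begin{gathered}
|\mathbf a^\top(\hat\gamma-\gamma)|\le C\sqrt{\tau\nu/N'},\qquad |\mathbf a^\top(\hat\Sigma-\Sigma_x)\mathbf b|\le C\tau\sqrt{\tau\nu/N'},\\
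\sum_i(\mathbf a^\top\tilde Z_i)^2\le C\tau N'.
\end{gathered}
\end{equation}

Let $\mathcal E$ be the event that the following hold in every block. First, $\sum_iy_i^2\le CN'$ and $\|\hat B\|\le C\tau$. Second, for missing data, each row of each $X_i$ has at most $2d/\tau$ observed entries, and each entry is observed at most $2N'/\tau$ times. Since $N'/\tau\gg\log d$, Bernstein's inequality and a union bound give $\mathbb P(\mathcal E)\to1$.

For a unit vector $b\in\R^{d_1}$, let $\mathbf Z_b$ be the $N'\times d$ matrix with rows $b^\top\tilde Z_i$. Given the masks, it is Gaussian. Its covariance is dominated by that of a matrix with independent entries of variances $\tau^2\sum_ab_a^2m_{i,(a,j)}$, or $\tau$ for additive noise. For masks as in $\mathcal E$, these variances are at most $\tau^2$, with row sums at most $2\tau d$ and column sums at most $2\tau N'$. By Jensen's inequality and Lemma \ref{lem-chz}, the conditional mean of $\|\mathbf Z_b\|$ is at most $C\sqrt{\tau d}$. Gaussian concentration then gives $\|\mathbf Z_b\|\le C\sqrt{\tau d}$ except with probability $e^{-\nu}$.

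Now $\hat\gamma[b]=\mathbf Z_b^\top y/N'$ and $\hat\Sigma[b,c]=\mathbf Z_b^\top\mathbf Z_c/N'-\hat B[b,c]$. Thus, for fixed unit vectors $b,c,w$, on $\mathcal E$ and outside an event of probability $Ce^{-\nu}$,
\begin{equation}\label{eq-norm}
\|\hat\gamma[b]\|\le C\sqrt{\tau d/N'},\qquad \|\hat\Sigma[b,c]w\|\le C\sqrt{D/N'} .
\end{equation}

Write the error in a moment of order $j$ as a telescoping sum. Each term has population factors on the left, then one estimation error, then estimated factors on the right. Population factors have norm at most $1$. Apply \eqref{eq-norm} and \eqref{eq-bern} from right to left, conditioning on the blocks already used. Every term is at most
\[
C\sqrt{\nu/N'}\,(D/N')^{(j+1)/2}\le C(\nu D^{k-1}/N^k)^{1/2}=o(1).
\]
The error is multilinear in at most $2k$ unit vectors of $\R^{d_1}$. Its supremum is therefore at most twice its maximum over a product of $1/(8k)$-nets, which has $e^{Cd_1}$ points. As $\nu\gg d_1$, a union bound finishes the proof.
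\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Consider the instances whose moments of orders at most $k-2$, with unit arguments, are all within $\varepsilon_N$ of the estimates. Let $\mathcal C$ be the compact set of their short factors. Choose $\hat u$ to minimize $\max_{u'\in\mathcal C}\angle(\hat u,u')$, and arbitrarily if $\mathcal C$ is empty. A Borel choice exists because the problem is semialgebraic. By Proposition \ref{prop-est}, the true $u$ belongs to $\mathcal C$ with probability tending to one. It remains to bound the radius of $\mathcal C$.

Fix $\epsilon>0$ such that $\beta_0=\cos^2\phi_k-2\epsilon>1/2$, and fix an integer $\ell\ge\epsilon^{-2}$. We claim that for all large $d$, whatever the data, any $u_1,\dots,u_\ell\in\mathcal C$ satisfy
\begin{equation}\label{eq-stable}
\Big\|\frac1\ell\sum_iu_iu_i^\top\Big\|\ge\cos^2\phi_k-\epsilon .
\end{equation}
Suppose that this fails along a subsequence. Put $\mathcal U=\spn(u_1,\dots,u_\ell)$. In the $i$-th instance, let $\mathcal V_i$ be spanned by $v_i$ and the words of length at most $k-2$ with arguments in $\mathcal U$. Compressing to $\mathcal U\otimes\mathcal V_i$ gives an instance with the same factors, and it preserves the moments of orders at most $k-2$ with arguments in $\mathcal U$. The dimensions are bounded in terms of $k$ and $\ell$. In orthonormal coordinates, a further subsequence converges to $\ell$ instances that are exactly $k$-equivalent. This contradicts Theorem \ref{thm-moment}(i) and proves \eqref{eq-stable}.

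Let $\lambda$ be a probability measure on $\mathcal C$. The average of $u_iu_i^\top$ over $\ell$ independent draws from $\lambda$ is at expected Frobenius distance at most $\ell^{-1/2}\le\epsilon$ from $\int u'u'^\top d\lambda$. Hence \eqref{eq-stable} gives $\|\int u'u'^\top d\lambda\|\ge\beta_0$. By the minimax theorem, there is a matrix $P\succeq0$ of trace one with $u'^\top Pu'\ge\beta_0$ for all $u'\in\mathcal C$.

Let $e$ be a top eigenvector of $P$, with eigenvalue $\lambda_1\in[\beta_0,1]$. For $u'\in\mathcal C$ and $z=(e^\top u')^2$,
\[
\beta_0\le\lambda_1z+(1-\lambda_1)(1-z)=\tfrac12+(2\lambda_1-1)(z-\tfrac12).
\]
This forces $z\ge\beta_0$. So $\mathcal C$ lies within angle $\arccos\sqrt{\beta_0}$ of $e$. Since the loss is bounded, letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec-con}

With an unknown covariance and $\tau\log d_2\ll N\ll d_2$, the short factor of a rank-one coefficient is limited by the moments that the data reveal. On the ranges of Corollary \ref{cor}, the limiting error is exactly \eqref{eq-h}, for additive noise and for missing entries alike. The lower bounds also apply to every larger low-rank class that contains our instances.

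Three questions remain open here. When $d_1$ grows, our bounds locate the step from $\phi_k$ to $\phi_{k+1}$, for $k\ge3$, only up to a factor $d_1^{1/(k+1)}$. The upper bound is proved only for rank one. Finally, we have not shown that the estimator can be computed in polynomial time.

\begin{thebibliography}{99}
\bibitem{BRT} A.~Belloni, M.~Rosenbaum, and A.~B. Tsybakov. Linear and conic programming estimators in high dimensional errors-in-variables models. \emph{J. Royal Stat. Soc. B}, 79(3):939--956, 2017.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CLCPC} C.~Cai, G.~Li, Y.~Chi, H.~V. Poor, and Y.~Chen. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. \emph{Ann. Stat.}, 49(2):944--967, 2021.
\bibitem{CHZ} T.~T. Cai, R.~Han, and A.~R. Zhang. On the non-asymptotic concentration of heteroskedastic Wishart-type matrix. \emph{Electron. J. Probab.}, 27, 2022. arXiv:2008.12434.
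\bibitem{CZ} T.~T. Cai and A.~Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Stat.}, 46(1):60--89, 2018.
\bibitem{CP} E.~J. Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inf. Theory}, 57(4):2342--2359, 2011.
\bibitem{CLV} S.~Cao, P.~Liang, and G.~Valiant. One-sided matrix completion from two observations per row. In \emph{Proc. ICML}, 2023. arXiv:2306.04049.
\bibitem{Gr} A.~Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.}, 33:181--193, 1979.
\bibitem{KV} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{Proc. NeurIPS}, 2018. arXiv:1805.01626.
\bibitem{LiWu} X.~Li and D.~Wu. Low-rank matrix estimation via nonconvex spectral regularized methods in errors-in-variables matrix regression. arXiv preprint, March 2024.
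\bibitem{LW} P.-L. Loh and M.~J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. \emph{Ann. Stat.}, 40(3):1637--1664, 2012.
\bibitem{LWb} P.-L. Loh and M.~J. Wainwright. Corrupted and missing predictors: Minimax bounds for high-dimensional linear regression. In \emph{Proc. IEEE ISIT}, 2012.
\bibitem{Lu} J.~Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875, 2026.
\bibitem{NW} S.~Negahban and M.~J. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Ann. Stat.}, 39(2):1069--1097, 2011.
\bibitem{Pi} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{WWBS} Y.~Wang, J.~Wang, S.~Balakrishnan, and A.~Singh. Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. \emph{J. Multivar. Anal.}, 174, 2019. arXiv:1702.02686.
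\bibitem{Xia} D.~Xia. Confidence region of singular subspaces for low-rank matrix regression. \emph{IEEE Trans. Inf. Theory}, 65(11), 2019. arXiv:1805.09871.
\end{thebibliography}

\end{document}
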